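# NONSTATIONARY LIMIT POINTS OF LIMITED MEMORY CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard convergence theorems for conjugate gradient methods on nonconvex functions conclude that $\liminf\|g_k\|=0$. We show that the lower limit cannot be replaced by a limit. For every $n\ge3$ we construct one coercive $C^\infty$ function on $\mathbb R^n$, with Lipschitz gradient, that defeats every method which uses only its last $m+1\le n-2$ steps and reduces to the linear conjugate gradient method on quadratics. Each step is the first local minimizer on its ray and satisfies the strong Wolfe conditions with any $c_1\le1/2$, yet $\|g_k\|=1$ unless $n-1$ divides $k$. Periodic restarts do not help, and the bound on $m$ is sharp. We also prove positive results for truncated methods of Polak-Ribière and Hestenes-Stiefel type with sufficient descent and bounded iterates. Their gradients tend to zero if the objective is analytic, has bounded level sets, and is monotone or convex along each step. With the nonnegative or the Dai-Kou truncation, their iterates converge if distinct stationary points have distinct values.

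**Key words:** *conjugate gradient method, limited memory, global convergence, limit point, Wolfe line search*

**Mathematics Subject Classification:** *90C52, 65K05, 90C26, 49M37*

## 1 Introduction

Let $f$ be a smooth, possibly nonconvex, function. A conjugate gradient method for the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$

computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{1.3}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step length $\alpha_k>0$ is usually subject to the Wolfe conditions

$$f_{k+1}-f_k\le c_1\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge c_2g_k^Td_k, \tag{1.5}$$

with $0<c_1<c_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le c_2|g_k^Td_k|$.

On a strictly convex quadratic, exact line searches and $\beta_k=\|g_{k+1}\|^2/\|g_k\|^2$ give the linear conjugate gradient method [14]. It has three properties:

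(i) sufficient descent, $g_k^Td_k\le-c\|g_k\|^2$ with a constant $c>0$;

(ii) conjugacy, $d_{k+1}^Ty_{k-i}=0$ for $0\le i\le k$;

(iii) orthogonality, $g_{k+1}^Td_{k-i}=0$ for $0\le i\le k$.

Fatemi [9] chooses $\beta_k$ for a general function by penalizing the violation of (ii) and (iii) over the last $m+1$ steps. For truncated versions of the resulting methods he proves

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.6}$$

The same conclusion is reached for the Fletcher-Reeves method [10] in [2, 19, 20], for PRP$^+$ in [11], for the Dai-Yuan and Dai-Liao methods in [7, 6], for CG-DESCENT in [13], and for the Dai-Kou method in [5].

For bounded iterates, (1.6) says that *some* limit point is stationary. Steepest descent with Wolfe steps has the stronger property

$$\lim_{k\to\infty}\|g_k\|=0, \tag{1.7}$$

which says that *every* limit point is stationary. One can obtain (1.7) by imposing an angle condition on $d_k$, or by changing the line search as Grippo and Lucidi [12] do. To our knowledge, it has been neither proved nor disproved for the methods listed above.

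The known counterexamples do not decide the question. Powell's example [19] for the untruncated Polak-Ribière method, and the later examples for quasi-Newton and related methods [4, 8, 16, 17], concern methods for which even (1.6) fails. In the convex examples of Bolte and Pauwels [3], steepest descent has several limit points, but they are all minimizers.

Here we show that (1.7) fails for all the methods listed above, and for the same reason. A single sequence in $\mathbb R^n$, $n\ge3$, satisfies (i), satisfies (ii) for $i\le n-3$ and (iii) for $i\le n-2$, and has nonstationary limit points. It is followed by every method that remembers at most $n-2$ steps and reduces to the linear method on quadratics, if the line search returns the first local minimizer. A method that remembers one more step can satisfy (1.7).

We then describe how (1.7) can fail for truncated methods with sufficient descent, such as those of [5, 9, 11, 13]. The iterates must travel along a straight segment from each nonstationary limit point to a stationary one. This yields (1.7) for analytic functions with bounded level sets, provided that $f$ is monotone or convex along each step. Unlike the line search results of [1], it needs no angle condition.

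Prescribing a cycling sequence and fitting a function to it goes back to [19]. Corrections with disjoint supports are used in [16], and slow spirals are the usual way to separate smooth from analytic behavior [1]. Kuruzov, Dorofeev and Gasnikov [15] use a trajectory with cyclically orthogonal gradients, shared by many subspace methods, to obtain complexity bounds on convex functions. Our positive results localize the arguments of [11, 13].

Section 2 defines the class of methods. Section 3 gives the counterexample and the sharp bound on the memory. Section 4 contains the convergence results, and Section 5 concludes.

## 2 The Limited Memory Class

Fix $m\ge0$ and put $a=\max(0,k-m)$. The *window* at iteration $k$ is the list of $x_l,f_l,g_l$ for $a\le l\le k+1$ and of $d_l$ for $a\le l\le k$.

**Definition 2.1.** A *conjugate gradient method with memory $m$* starts with $d_0=-g_0$ and computes $d_{k+1}$ as a function of the window alone. On every strictly convex quadratic on $\mathbb R^n$, with exact line searches, it must return the directions of the linear conjugate gradient method. To *restart* it with period $R$ is to start it afresh, with empty memory, at $x_R,x_{2R},\dots$

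The rule need not be continuous, and the direction need not have the form (1.3). The Fletcher-Reeves, Polak-Ribière and Dai-Yuan methods and their usual hybrids have memory $0$. Many other methods use

$$\hat\beta_k=\frac1{Y_k}\Big[\sum_{i=0}^m(y_{k-i}-\theta_{k,i}s_{k-i})^Tg_{k+1}\,(y_{k-i}^Td_k)-\omega_k\,g_{k+1}^Td_k\Big],\qquad Y_k=\sum_{i=0}^m(y_{k-i}^Td_k)^2, \tag{2.1}$$

where $\theta_{k,i}$ and $\omega_k$ are computed from the window, and terms with negative indices are omitted. For $m=0$ this contains the Hestenes-Stiefel, Dai-Liao, Hager-Zhang and Dai-Kou formulas. For general $m$ it contains both formulas of Fatemi [9, (3.13) and (3.20)].

A truncated method takes $\beta_k=\max(\hat\beta_k,\chi_k)$. The choices made in [11], [5] and [13] are, respectively,

$$\chi_k=0,\qquad \chi_k=\eta\frac{g_{k+1}^Td_k}{\|d_k\|^2},\qquad \chi_k=\frac{-1}{\|d_k\|\min(\eta,\|g_k\|)}, \tag{2.2}$$

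where we take $0<\eta<1$.

During a run of the linear method, (ii) and (iii) give $\hat\beta_k=\|g_{k+1}\|^2/\|g_k\|^2>0\ge\chi_k$. Thus all these methods satisfy Definition 2.1. They still do if $\beta_k$ is set to zero by Powell's test $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$ [18], which is never met during such a run.

The following lemma identifies windows on which all methods of the class agree.

**Lemma 2.2.** *Suppose that the gradients in a window are nonzero, and that*

(a) *the vectors $b=d_a+g_a,\ g_a,\dots,g_{k+1}$ are mutually orthogonal;*

(b) *$d_l=-g_l+(\|g_l\|^2/\|g_{l-1}\|^2)d_{l-1}$ for $a<l\le k$;*

(c) *$s_l=\alpha_ld_l$ with $\alpha_l>0$, and $f_{l+1}-f_l=\frac12g_l^Ts_l$, for $a\le l\le k$.*

*Then every conjugate gradient method with memory $m$ returns*

$$d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}d_k. \tag{2.3}$$

*Proof.* First let $b=0$. Then (b) gives $d_l=-\|g_l\|^2\sum_{i=a}^lg_i/\|g_i\|^2$. Hence $g_i^Td_l$ equals $-\|g_l\|^2$ for $i\le l$ and $0$ for $i>l$. It follows that $y_i^Ts_l=0$ for $i\ne l$ and that $y_l^Ts_l>0$.

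Let $\Pi$ be the orthogonal projector onto $\{s_a,\dots,s_k\}^\perp$, and set

$$A=\Pi+\sum_{l=a}^k\frac{y_ly_l^T}{y_l^Ts_l}.$$

Then $As_l=y_l$. If $z^TAz=0$, then $z$ is a combination of the $s_l$ that is orthogonal to every $y_l$, so $z=0$. Thus $A$ is positive definite.

Consider the quadratic with Hessian $A$ that has value $f_a$ and gradient $g_a$ at $x_a$. It has gradient $g_l$ at each $x_l$. It also has value $f_l$ there, by (c) and $g_{l+1}^Ts_l=0$. The window is therefore produced by the linear method started at $x_a$, and Definition 2.1 gives (2.3).

If $b\ne0$, then $a=k-m$. We put an artificial iterate in front of the window:

$$d_{a-1}=-g_{a-1}=\frac{\|g_a\|^2}{\|b\|^2}\,b,\qquad x_{a-1}=x_a-d_{a-1},\qquad f_{a-1}=f_a+\tfrac12\|g_{a-1}\|^2.$$

The longer list satisfies (a)-(c) and begins with a steepest descent direction. By the argument above, it is a run of the linear method. Its last window is the given one, so (2.3) follows again. □

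## 3 The Counterexample and the Memory Threshold

The iterates will spiral towards the boundary of a square. At a corner the gradient is tiny, and the direction turns by almost a right angle. Between corners the large gradients are almost perpendicular to the plane of the square, and they hardly turn the direction.

Fix $n\ge3$. We treat two cases together. Without restarts, put $R=n-1$. With restarts, let $R\ge2$ be their period. We call $k$ a *starting index* if $k=0$, or if restarts are used and $R$ divides $k$.

Let $J$ be a sufficiently large integer, depending on $n$ and $R$. Throughout this section we write

$$k=(j-J)R+i,\qquad j\ge J,\quad 0\le i<R,$$

and denote by $i'$ the remainder of $i$ modulo $n-1$. We say that $k$ lies on *side* $j$, and that it is a *corner* if $i=0$. Constants in $O(\cdot)$ do not depend on $k$ or $J$. Put $\varepsilon_j=4^{-j}$, $\tau_j=2^{-j^2}$ and

$$\gamma_k=\begin{cases}\tau_j,& i=0,\\ \varepsilon_j,& i>0\text{ and }i'=0,\\ 1,& i'\neq0.\end{cases} \tag{3.1}$$

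The middle case occurs only with restarts.

Write $\mathbb R^n=\mathbb R^2\times\mathbb R^{n-2}$. Let $v_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2,0)$, let $e_1,\dots,e_{n-2}$ be the coordinate vectors of the second factor, and put $e_0=0$.

We generate gradients and directions with a moving orthonormal basis $(u,w_0,\dots,w_{n-2})$, initially equal to $(v_{J-1},v_J,e_1,\dots,e_{n-2})$. At stage $k=0,1,\dots$ we set

$$g_k=-\gamma_kw_{i'},\qquad d_k=\begin{cases}-g_k,&k\text{ a starting index},\\ -g_k+(\gamma_k^2/\gamma_{k-1}^2)\,d_{k-1},&\text{otherwise}.\end{cases} \tag{3.2}$$

We then rotate the pair $(u,w_{i'})$ in its own plane, through the angle $\varphi_k\in(0,\pi/2]$ that carries $u$ to $u_k=d_k/\|d_k\|$. This is possible because $u=u_{k-1}$ before stage $k\ge1$. The other basis vectors stay fixed. Let $\sigma_k=-g_k^Tu_k$.

**Lemma 3.1.** *The vectors (3.2) have the following properties.*

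(a) *$g_{k+1}^Td_k=0$ for all $k$. Moreover, $g_k^Td_l=0$ if $0<k-l\le n-1$ and none of $l+1,\dots,k$ is a starting index.*

(b) *$\tau_j/2\le\sigma_k\le\tau_j$. At a corner, $\varphi_k=\pi/2-O(\varepsilon_j)$. Elsewhere, $\varphi_k=O(\varepsilon_j)$ and $\sigma_k=\sigma_{k-1}\cos\varphi_k$.*

(c) *After one orthogonal transformation is applied to all the $g_k$ and $d_k$,*

$$u_k=v_j+O(\varepsilon_j),\qquad g_k=-e_{i'}+O(\varepsilon_j). \tag{3.3}$$

*Proof.* (a) After stage $l$, each of $w_0,\dots,w_{n-2}$ is orthogonal to $d_l$. This proves the first claim. Under the conditions of the second, the stages $l+1,\dots,k$ use different values of $i'$. So the vector used at stage $k$ has not moved since the end of stage $l$.

(b) At a starting index, $\sigma_k=\gamma_k$ and $\varphi_k=\pi/2$. In general $\|d_k\|=\gamma_k^2/\sigma_k$. At any other index, (3.2) therefore reads $d_k=\gamma_kw_{i'}+(\gamma_k^2/\sigma_{k-1})u_{k-1}$, which gives

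$$\tan\varphi_k=\frac{\sigma_{k-1}}{\gamma_k},\qquad \sigma_k=\sigma_{k-1}\cos\varphi_k,\qquad \sigma_k^{-2}=\sigma_{k-1}^{-2}+\gamma_k^{-2}.$$

Consequently, for large $J$,

$$\tau_j^{-2}\le\sigma_k^{-2}\le\sum_{p=J}^j\big(\tau_p^{-2}+R\varepsilon_p^{-2}\big)\le4\tau_j^{-2}.$$

At a corner we get $\cot\varphi_k\le2\tau_j/\tau_{j-1}=4\varepsilon_j$. Elsewhere we get $\tan\varphi_k\le\tau_j/\varepsilon_j=O(\varepsilon_j)$.

(c) Let $F_k$ be the matrix whose columns are the basis vectors after stage $k$. Then $F_k=F_{k-1}G_k$, where $G_k$ is a rotation through $\varphi_k$ in a coordinate plane. Define $\bar G_k$ and $\bar F_k$ in the same way, from the same initial basis, with the angle $\pi/2$ at corners and $0$ elsewhere. Then $\bar F_k=(v_j,v_{j+1},e_1,\dots,e_{n-2})$. By (b),

$$F_k\bar F_k^T-F_{k-1}\bar F_{k-1}^T=F_{k-1}(G_k-\bar G_k)\bar F_k^T=O(\varepsilon_j).$$

Hence $F_k\bar F_k^T$ converges to an orthogonal matrix $U$, and $U^TF_k=\bar F_k+O(\varepsilon_j)$. Applying $U^T$ and using (3.1) gives (3.3). □

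From now on we use the transformed vectors, and we turn to the iterates. Put

$$h_j=1+\frac1j,\qquad \lambda_j=\frac{h_{j-1}+h_{j+1}}R,\qquad \bar x_k=h_jv_{j-1}+(i\lambda_j-h_{j-1})v_j.$$

Since $v_{j+1}=-v_{j-1}$, we have $\bar x_{k+1}-\bar x_k=\lambda_jv_j$ for every $k$. So the points $\bar x_k$ lie on a planar spiral with right angles. Define

$$s_k=\lambda_ju_k,\qquad x_k=\bar x_k-\sum_{l\ge k}\big(s_l-(\bar x_{l+1}-\bar x_l)\big).$$

By (3.3),

$$x_{k+1}-x_k=s_k,\qquad x_k=\bar x_k+O(\varepsilon_j). \tag{3.4}$$

In particular $x_k=z_{j,i}+O(1/j)$, where

$$z_{j,i}=v_{j-1}+(2i/R-1)v_j.$$

These points depend only on $i$ and on $j$ modulo $4$. They are $4R$ equally spaced points on the boundary of $[-1,1]^2\times\{0\}$. Let $S_k$ denote the segment $[x_k,x_{k+1}]$.

**Lemma 3.2.** *If $|l-k|\ge2$, then $\operatorname{dist}(S_k,S_l)\ge j^{-2}$. If $l\notin\{k-1,k\}$, then $\operatorname{dist}(x_k,S_l)\ge j^{-2}$.*

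*Proof.* Consider first the planar spiral. Side $p$ lies in the hyperplane $v_{p-1}^Tx=h_p$, whereas the sides $p+2,p+3,\dots$ lie in the half-space $v_{p-1}^Tx\le h_{p+4}$. Their distance from side $p$ is thus at least $h_p-h_{p+4}\ge2p^{-2}$. Two nonconsecutive steps on the same side, or on neighboring sides, are at least $2/R$ apart.

By (3.4), passing to the true segments changes these distances by $O(\varepsilon_p)$, where $p$ is the smaller side number. This proves the first claim for large $J$. For the second, only $l=k+1$ remains. In that case $u_k^Tu_{k+1}\ge0$ gives $\operatorname{dist}(x_k,S_{k+1})\ge\lambda_j$. □

Finally we prescribe the function values. Put

$$f_k=\frac12\sum_{l\ge k}\sigma_l\|s_l\|,\qquad \kappa_k=\frac{\sigma_k}{\lambda_j},\qquad q_k(t)=f_k-\sigma_kt+\tfrac12\kappa_kt^2. \tag{3.5}$$

The coefficients of $q_k$ are $O(\tau_j)$. Its minimizer is $t=\lambda_j$, and $q_k(\lambda_j)=f_{k+1}$.

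**Lemma 3.3.** *There is $f\in C^\infty(\mathbb R^n)$, equal to $\|x\|^2$ outside a ball, such that for every $k$*

$$\nabla f(x_k)=g_k,\qquad f(x_k+tu_k)=q_k(t)\quad(0\le t\le\lambda_j).$$

*Proof.* Fix $\psi\in C^\infty(\mathbb R^n)$ with $\psi(x)=1$ for $\|x\|\le1$ and $\psi(x)=0$ for $\|x\|\ge2$. Call a family of smooth functions, indexed by $k$, *negligible* if for each $r$ their derivatives of order at most $r$ are uniformly $O(j^{3r}\varepsilon_j)$. Each side has $R$ indices, so the sum of a negligible family converges with all its derivatives and is $C^\infty$.

Part I. (The large gradients) Let

$$f^{(0)}(x)=-\sum_{j=0}^3\sum_{i=0}^{R-1}\psi\big(4R(x-z_{j,i})\big)\,e_{i'}^Tx.$$

The terms have disjoint supports. Hence $f^{(0)}(x)=-e_{i'}^Tx$ within distance $1/(4R)$ of $z_{j,i}$.

Moreover, $f^{(0)}$ vanishes on $\mathbb R^2\times\{0\}$, so $f^{(0)}(\bar x_k+tv_j)=0$ for all $t$. By (3.3) and (3.4), the function $t\mapsto f^{(0)}(x_k+tu_k)$ and each of its derivatives are $O(\varepsilon_j)$ on $[0,\lambda_j]$.

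Part II. (Corrections at the iterates) Put $H_0=\kappa_0I$ and, for $k\ge1$,

$$H_k=\kappa_{k-1}I+\frac{\kappa_k-\kappa_{k-1}}{\sin^2\varphi_k}\,\frac{g_kg_k^T}{\gamma_k^2}.$$

Since $g_k^Tu_{k-1}=0$ and $g_k^Tu_k=-\gamma_k\sin\varphi_k$, we have $u_{k-1}^TH_ku_{k-1}=\kappa_{k-1}$ and $u_k^TH_ku_k=\kappa_k$. So the quadratic

$$Q_k(x)=f_k+g_k^T(x-x_k)+\tfrac12(x-x_k)^TH_k(x-x_k)$$

takes the prescribed values on both $S_{k-1}$ and $S_k$.

We claim that $H_k=O(\varepsilon_j)$. At a corner, $\sin\varphi_k\ge1/2$ and $\kappa_{k-1},\kappa_k=O(\tau_{j-1})$. Elsewhere the two steps that meet at $x_k$ have equal length. Then $\kappa_k=\kappa_{k-1}\cos\varphi_k$, and $|\kappa_k-\kappa_{k-1}|\le\kappa_{k-1}\sin^2\varphi_k$. The claim follows in both cases.

Let $B_k$ be the closed ball of radius $2j^{-3}$ about $x_k$. By Lemma 3.2, these balls are disjoint, and $B_k$ meets no segment other than $S_{k-1}$ and $S_k$. For large $J$ we have $f^{(0)}(x)=-e_{i'}^Tx$ on $B_k$. The quantities $f_k$, $e_{i'}^Tx_k$, $g_k+e_{i'}$ and $H_k$ are all $O(\varepsilon_j)$. Therefore the terms of the series

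$$f^{(1)}(x)=f^{(0)}(x)+\sum_k\psi\big(j^3(x-x_k)\big)\big(Q_k(x)-f^{(0)}(x)\big)$$

form a negligible family. Thus $f^{(1)}$ is $C^\infty$, and it equals $Q_k$ near $x_k$.

Part III. (Corrections along the steps) For $0\le t\le\lambda_j$ let

$$\delta_k(t)=q_k(t)-f^{(1)}(x_k+tu_k).$$

This function vanishes near both ends of the interval, and we extend it by zero. By (3.5) and Parts I and II, the family $\delta_k$ is negligible. So is the family

$$E_k(x)=\delta_k\big(u_k^T(x-x_k)\big)\,\psi\big(j^3(I-u_ku_k^T)(x-x_k)\big).$$

The support of $E_k$ lies within distance $2j^{-3}$ of $S_k$, so it misses $S_l$ when $|l-k|\ge2$. Consecutive directions have a nonnegative inner product. Hence $u_k^T(x-x_k)\le0$ on $S_{k-1}$ and $u_k^T(x-x_k)\ge\lambda_j$ on $S_{k+1}$, and the support misses these two segments as well. It also misses $x_k$ and $x_{k+1}$.

It follows that $f^{(1)}+\sum_kE_k$ equals $Q_k$ near $x_k$ and has the prescribed values on every $S_k$. Its support and all the segments lie in the ball $\|x\|<3$. The function

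$$f(x)=f^{(1)}(x)+\sum_kE_k(x)+\big(1-\psi(x/3)\big)\|x\|^2$$

has the required properties. □

We can now prove the main result.

**Theorem 3.4.** *Let $n\ge3$. There are a function $f\in C^\infty(\mathbb R^n)$, with Lipschitz gradient and bounded level sets, and a point $x_0$ with the following property. If each $\alpha_k$ is the first local minimizer of $\alpha\mapsto f(x_k+\alpha d_k)$ on $\alpha>0$, then all conjugate gradient methods with memory $m\le n-3$ generate the same bounded sequence, and:*

(a) *$f$ is a strictly convex quadratic along each step, and the strong Wolfe conditions hold for all $0<c_1<c_2<1$ with $c_1\le1/2$;*

(b) *(i) holds with $c=1$, (ii) holds for $i\le n-3$, and (iii) holds for $i\le n-2$;*

(c) *$\|g_k\|=1$ whenever $n-1$ does not divide $k$. The sequence has $4(n-1)$ limit points, and only four of them are stationary.*

*If the methods are restarted with any period $R\ge2$, there is again such a function, depending on $R$, on which they generate a common bounded sequence that satisfies (a) and has $\|g_k\|=1$ for all $k\equiv1\pmod R$.*

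*Proof.* Take $f$ from Lemma 3.3. It equals $\|x\|^2$ outside a ball, so its gradient is Lipschitz and its level sets are bounded.

Along $S_k$ the function decreases strictly. At $x_{k+1}$ its first derivative along $u_k$ is zero and its second derivative is $\kappa_k>0$. Thus $x_{k+1}$ is the first local minimizer on the ray. Moreover,

$$g_{k+1}^Td_k=0,\qquad f_{k+1}-f_k=\tfrac12g_k^Ts_k, \tag{3.6}$$

which gives (a).

Suppose that a method has generated our points and directions up to $x_k$ and $d_k$. Its next point is then $x_{k+1}$. If $k+1$ is a starting index, its next direction is $-g_{k+1}$, as in (3.2).

Otherwise its window begins at the index $a$ which is the larger of $k-m$ and the last starting index. The vector $b=d_a+g_a$ is zero if $a$ is a starting index, and is a multiple of $d_{a-1}$ if it is not. Since

$$(k+1)-(a-1)\le m+2\le n-1,$$

Lemma 3.1(a) shows that, for $a\le l\le k+1$, the gradient $g_l$ is orthogonal to

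$$\operatorname{span}\{b,d_a,\dots,d_{l-1}\}=\operatorname{span}\{b,g_a,\dots,g_{l-1}\}.$$

This is hypothesis (a) of Lemma 2.2. The other two hypotheses follow from (3.2) and (3.6). So the method returns (2.3), which is our $d_{k+1}$. By induction it generates the whole sequence.

In (b), properties (i) and (iii) follow from Lemma 3.1(a). Property (ii) follows from the proof of Lemma 2.2 with $m=n-3$, since each window and the direction after it belong to a run of the linear method. The remaining statements follow from (3.1) and (3.4). □

**Remark 3.5.** The penalty in [9, (1.10)] is the sum over $0\le i\le m$ of $(g_{k+2}^Ts_{k-i})^2+(d_{k+1}^Ty_{k-i})^2$. For $m\le n-3$ it vanishes at every iteration of the unrestarted example. Thus (1.7) can fail even when the aim of that penalty is achieved exactly.

Fix Wolfe constants with $c_1\le1/2$. Call a method *strongly convergent* if it generates descent directions and either reaches a stationary point or satisfies (1.7). This is required for every $f$ with Lipschitz gradient and bounded level sets, every $x_0$, and every choice of Wolfe steps.

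**Theorem 3.6.** *Let $n\ge3$. A strongly convergent conjugate gradient method with memory $m$ exists on $\mathbb R^n$ if and only if $m\ge n-2$.*

*Proof.* Necessity follows from Theorem 3.4.

Let $m\ge n-2$, so that $m\ge1$. Consider the following rule. If the window satisfies the hypotheses of Lemma 2.2 with $b=0$, return (2.3). Otherwise return $-g_{k+1}$. In both cases $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$.

On a quadratic with exact line searches, $d_{k+1}$ is needed only for $k\le n-2\le m$. The window then contains the whole run and passes the test. So the rule satisfies Definition 2.1.

Now consider an infinite run on any admissible function. If the test is passed at $k=0$, then $d_1\ne-g_1$, so it fails at $k=m+1$. Whenever it fails at some $k$, we have $d_{k+1}=-g_{k+1}$. Since $m\ge1$, the next window then violates hypothesis (b) of Lemma 2.2, and the test fails again. The method therefore eventually coincides with steepest descent, and (1.7) follows from the Zoutendijk condition (4.1) below. □

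## 4 Global Convergence

In the example, the nonstationary limit points lie on straight segments between stationary ones. We now show that such segments are unavoidable for truncated methods. We consider an infinite run of (1.2) and (1.3) under the following assumptions.

(A1) The gradient of $f$ is Lipschitz continuous on bounded sets.

(A2) The iterates are bounded.

(A3) Each $d_k$ is a descent direction, and each step either satisfies (1.4) and (1.5) or is the first local minimizer on its ray.

Let $L$ be a Lipschitz constant of $\nabla f$ on the convex hull of the iterates, and let $D$ be the diameter of this hull. Put

$$\Gamma=\sup_k\|g_k\|,\qquad f_\infty=\lim_kf_k,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \Lambda_k=\sum_{i=0}^m\|s_{k-i}\|.$$

A Wolfe step decreases $f$ by at least $c_1(1-c_2)(g_k^Tu_k)^2/L$. A step to the first local minimizer decreases it by at least $(g_k^Tu_k)^2/(2L)$. This gives the Zoutendijk condition [20],

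$$\sum_k(g_k^Tu_k)^2<\infty. \tag{4.1}$$

We use the following properties of a method.

p1. The sufficient descent condition (i) holds.

p2. For every $\gamma>0$ there is $C>0$ such that, whenever $\|g_k\|\ge\gamma$,

$$-\frac C{\|d_k\|}\le\beta_k\le\frac C{\|d_k\|}+C\Lambda_k.$$

p3. The sequence $\beta_k\|d_k\|$ is bounded below.

**Lemma 4.1.** *Assume A1-A3 and p1. Let $\hat\beta_k$ be the Polak-Ribière parameter $g_{k+1}^Ty_k/\|g_k\|^2$, or let it be given by (2.1) with bounded $\theta_{k,i}$ and $\omega_k=O(\Lambda_k)$. Then $\beta_k=\max(\hat\beta_k,\chi_k)$ satisfies p2 for all three choices in (2.2), and p3 for the first two.*

*Proof.* The product $|\chi_k|\|d_k\|$ is bounded for the first two choices. For the third it is bounded over the indices with $\|g_k\|\ge\gamma$. So it suffices to show that $\hat\beta_k=O(\Lambda_k)$ over these indices.

The Polak-Ribière parameter is at most $\Gamma L\|s_k\|/\gamma^2$ in absolute value. For (2.1), note that (1.5) holds under either alternative of A3. With p1 it gives

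$$\sqrt{Y_k}\ge y_k^Td_k\ge(1-c_2)c\gamma^2,\qquad |g_{k+1}^Td_k|\le\frac{y_k^Td_k}{1-c_2}.$$

We also have $|y_{k-i}^Td_k|\le\sqrt{Y_k}$ and $\|y_{k-i}\|\le L\|s_{k-i}\|$. Substituting these bounds in (2.1) completes the proof. □

The methods of Fatemi, Hager-Zhang and Dai-Kou satisfy the hypotheses on $\theta_{k,i}$ and $\omega_k$. They also satisfy p1 with any Wolfe steps; see [9, Lemmas 3.1, 3.2 and 4.2], [13] and [5]. For PRP$^+$, p1 is a requirement on the line search, as in [11], and exact searches meet it.

Call an interval of integers $[p,q]$ a *$\gamma$-run* if $\|g_k\|\ge\gamma$ for $p\le k\le q$. The arguments of [11, 13] bound the sum of the squared changes of direction. We need a bound on the sum of the changes themselves.

**Lemma 4.2.** *Assume A1-A3, p1 and p2. Then (1.6) holds. Moreover, for each $\gamma>0$,*

$$\sum_{k=p}^{q-1}\|u_{k+1}-u_k\|\to0\qquad\text{as }p\to\infty, \tag{4.2}$$

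*uniformly over all $\gamma$-runs $[p,q]$. If p3 holds, the sum may start at $k=p-1$.*

*Proof.* Let $\mu_p=\inf\{\|d_k\|:k\ge p,\ \|g_k\|\ge\gamma\}$. By p1 and (4.1), $\mu_p\to\infty$. Take $C$ from p2 and fix an integer $T\ge4C(m+1)(m+2)D$. Consider a $\gamma$-run with $\mu_p\ge4T(\Gamma+C)$.

Part I. (One step) For $p\le k<q$ we can write $d_{k+1}=\max(\beta_k,0)d_k+r_k$ with $\|r_k\|\le\Gamma+C$. Thus $u_{k+1}=tu_k+r_k/\|d_{k+1}\|$ with $t\ge0$. Taking norms gives $|1-t|\le\|r_k\|/\|d_{k+1}\|$, and so

$$\|u_{k+1}-u_k\|\le\frac{2(\Gamma+C)}{\|d_{k+1}\|}. \tag{4.3}$$

By p2 we also have $\|d_{k+1}\|\le\Gamma+C+C\Lambda_k\|d_k\|$. Since $\|d_{k+1}\|\ge2(\Gamma+C)$, this yields

$$\|d_{k+1}\|\le2C\Lambda_k\|d_k\|. \tag{4.4}$$

Part II. ($T$ steps) Let $p\le k\le q-T$. By (4.3), $\|u_l-u_k\|\le1/2$ for $k\le l\le k+T$. Hence

$$\sum_{l=k}^{k+T-1}\|s_l\|\le2u_k^T(x_{k+T}-x_k)\le2D.$$

Each of the $m$ preceding steps has length at most $D$. Therefore $\sum_{l=k}^{k+T-1}\Lambda_l\le(m+1)(m+2)D$. By (4.4) and the inequality between the arithmetic and geometric means,

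$$\|d_{k+T}\|\le\Big(\frac{2C(m+1)(m+2)D}T\Big)^T\|d_k\|\le\frac12\|d_k\|. \tag{4.5}$$

Part III. (The whole run) Throughout the run $\|d_k\|\ge\mu_p$, so (4.5) shows that it cannot continue forever. Since $\gamma$ is arbitrary, (1.6) follows.

Within each residue class modulo $T$, the numbers $1/\|d_k\|$ at least double from one term to the next, and the last is at most $1/\mu_p$. Hence $\sum_{k=p}^q1/\|d_k\|\le2T/\mu_p$. Together with (4.3), this proves (4.2).

Under p3, inequality (4.3) holds for every $k$, with a possibly larger constant. In particular it holds for $k=p-1$. □

**Theorem 4.3.** *Assume A1-A3, p1 and p2, and let $\bar x$ be a limit point of the iterates with $\nabla f(\bar x)\ne0$.*

(a) *There is a stationary limit point $x^+$ such that the segment $[\bar x,x^+]$ is orthogonal to $\nabla f(\bar x)$. Each point of this segment is a limit of points on steps $[x_k,x_{k+1}]$ with $k\to\infty$.*

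(b) *If p3 also holds, there is a second stationary limit point $x^-$ such that $\bar x$ lies strictly between $x^-$ and $x^+$.*

*Proof.* For each large integer $\nu$, choose $k_\nu$ with $\|x_{k_\nu}-\bar x\|\le1/\nu$ and $\|g_{k_\nu}\|\ge1/\nu$. Let $[p_\nu,q_\nu]$ be the maximal $(1/\nu)$-run that contains $k_\nu$. By (1.6) this run is finite, and $p_\nu$ can be made arbitrarily large by taking $k_\nu$ large.

By Lemma 4.2 we may therefore assume that $p_\nu\ge\nu$ and

$$\|u_k-u_{k_\nu}\|\le1/\nu\qquad(p_\nu\le k\le q_\nu). \tag{4.6}$$

Under p3 we may assume (4.6) for $k=p_\nu-1$ as well. Pass to a subsequence along which

$$x_{p_\nu-1}\to x^-,\qquad x_{q_\nu+1}\to x^+,\qquad u_{k_\nu}\to u.$$

The points $x^-$ and $x^+$ are stationary, because the runs are maximal. By (4.1), $\nabla f(\bar x)^Tu=0$.

By (4.6), the polygonal path from $x_{k_\nu}$ to $x_{q_\nu+1}$ has length at most $2D$. Its point at arc length $t$ lies within $2D/\nu$ of $x_{k_\nu}+tu_{k_\nu}$. So these paths converge to the segment $[\bar x,x^+]$, and $x^+=\bar x+t^+u$ with $t^+\ge0$. As $\bar x$ is not stationary, $t^+>0$. This proves (a).

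Under p3, the same argument for the path from $x_{p_\nu-1}$ to $x_{k_\nu}$ gives $x^-=\bar x-t^-u$ with $t^->0$. This proves (b). □

**Corollary 4.4.** *Assume A1-A3 and p1-p3. If the stationary points with value $f_\infty$ form a convex set, then $\|g_k\|\to0$. If $f$ takes distinct values at distinct stationary points, then the whole sequence $x_k$ converges to a stationary point.*

*Proof.* Every limit point has value $f_\infty$. By Theorem 4.3(b), a nonstationary limit point would lie between two stationary points with this value, which the convexity assumption excludes. Under the second assumption there is only one such stationary point, and so it is the only limit point. □

**Corollary 4.5.** *Let $f$ be real analytic on $\mathbb R^n$, with $\{x:f(x)\le f_0\}$ bounded. Assume A3, p1 and p2, and suppose that $f$ is either nonincreasing or convex along each step. Then $\|g_k\|\to0$ and $\|s_k\|\to0$. If the stationary points are isolated, then $x_k$ converges.*

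*Proof.* Assumptions A1 and A2 hold automatically. If $f$ is nonincreasing along a step, its values there lie between $f_{k+1}$ and $f_k$. This includes every step to a first local minimizer. If $f$ is convex along a Wolfe step, its values there lie between $f_k+g_k^Ts_k$ and $f_k$, and $|g_k^Ts_k|\le(f_k-f_{k+1})/c_1$. In both cases the values of $f$ on $[x_k,x_{k+1}]$ tend uniformly to $f_\infty$.

The set $\{f=f_\infty\}$ contains no segment of positive length. Otherwise analyticity would make $f$ constant on a whole line, contrary to the boundedness of the level set. By Theorem 4.3(a), there is therefore no nonstationary limit point.

For the same reason, no subsequence of the steps converges to a segment of positive length, so $\|s_k\|\to0$. The limit points of a bounded sequence with this property form a connected set. If the stationary points are isolated, this set is a single point. □

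A Wolfe step along which $f$ decreases always exists here. One may take the smallest $\alpha>0$ with $\nabla f(x_k+\alpha d_k)^Td_k=c_2g_k^Td_k$.

The unrestarted sequence of Theorem 3.4 is a run of PRP$^+$, and it satisfies every hypothesis needed for $\|g_k\|\to0$ in Corollary 4.5 except analyticity. So "analytic" cannot be replaced by "$C^\infty$" in that corollary, and the function in Theorem 3.4 cannot be made analytic.

## 5 Conclusions

For $n\ge3$ and Wolfe steps with $c_1\le1/2$, a method with memory $m\le n-3$ cannot both reproduce the linear conjugate gradient method and guarantee that all limit points are stationary. The lower limit in the standard convergence theorems is therefore necessary. For the truncated methods of Section 4, a failure requires the iterates to follow straight segments that end at stationary points, and Corollaries 4.4 and 4.5 give conditions that exclude this.

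The counterexample does not cover safeguards that can act on quadratics, such as a fixed angle test, or rules that use the iteration number other than for periodic restarts. We leave open the case $n=2$ and the case of global minimization along each ray. We also do not know whether Corollary 4.5 extends to arbitrary Wolfe steps, or to the Fletcher-Reeves and Dai-Yuan methods.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005) 531–547.

[2] M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search. *IMA J. Numer. Anal.* 5 (1985) 121–124.

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[4] Y.H. Dai, Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13 (2002) 693–701.

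[5] Y.H. Dai and C.X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. *SIAM J. Optim.* 23 (2013) 296–320.

[6] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* 43 (2001) 87–101.

[7] Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* 10 (1999) 177–182.

[8] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[9] M. Fatemi, A limited memory class of conjugate gradient methods. *Pac. J. Optim.* 15 (2019) 457–475.

[10] R. Fletcher and C.M. Reeves, Function minimization by conjugate gradients. *Comput. J.* 7 (1964) 149–154.

[11] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2 (1992) 21–42.

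[12] L. Grippo and S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method. *Math. Program.* 78 (1997) 375–391.

[13] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* 16 (2005) 170–192.

[14] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49 (1952) 409–436.

[15] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[16] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[17] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* 99 (2004) 49–61.

[18] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* 12 (1977) 241–254.

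[19] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, 1984, 122–141.

[20] G. Zoutendijk, Nonlinear programming, computational methods. In *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland, 1970, 37–86.
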